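# Hub Synthesis Without Linearity on a Mostly Adversarial Web

Claude

*Autonomous unpublished manuscript*

*Love all, trust a few.*
— William Shakespeare, *All's Well That Ends Well*, Act I, Sc. 1.

## Abstract

In the web search model of Achlioptas, Fiat, Karlin and McSherry, links and terms are linear in $k$-dimensional topics, and every page obeys the model. We ask only that an honest page link more readily to better authorities on its topic, according to an unknown nondecreasing curve of its own. The other pages, possibly a large majority, are written by an adversary.

Suppose that there are $n$ pages, that each honest link has expected count at most $d/n$, and that there are at most $2dn$ links in all. For $d\ge\mathrm{poly}(k/\varepsilon)$ and large $n$, we estimate the link intensities simultaneously on every part of the web that obeys such a model. The error on each part is an additive $\varepsilon$, normalized by the size of the whole web. No margin, smoothness or singular value condition is used. The known guarantees for low-rank methods need $d$ exponential in $k$, even without an adversary. Our running time is a fixed polynomial in $n$, times a factor doubly exponential in $\mathrm{poly}(k/\varepsilon)$.

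We then separate hub text from authority text and answer queries of length independent of $n$ on typical topics. This step assumes that text and links are consistent, that hub and authority topics are separated, and that a constant number of random honest pages are known.

## 1. Introduction

Following Kleinberg's work on hubs and authorities [17], Achlioptas, Fiat, Karlin and McSherry [2] turned web search into a problem with a correct answer. Each page $p$ has a hub topic $H_p$ and an authority topic $A_p$ in $\mathbb R^k$. The expected number of links from $p$ to $q$ is $\langle H_p,A_q\rangle$. A query is a sample of the text of an imaginary perfect hub, and the task is to recover that hub's links. Their algorithm *SP* does this with two singular value decompositions.

The motivation for the model is that a better match makes a link more likely. The analysis uses the much stronger statement that the likelihood is proportional to the match. A hub that links only to pages above some personal standard satisfies the first statement but not the second, and a web of such hubs can have full rank. Linearity is the first limitation listed in [2].

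That paper also observes that different parts of the web call for different concepts, and it suggests a recursive algorithm without analyzing it. A third difficulty is that some authors write their pages in order to mislead the search engine.

We treat these three issues together, by allowing the following:

1. Each page responds to topics through its own unknown monotone curve.
2. Different regions of the web follow unrelated models.
3. Everything outside a region is chosen by an adversary who has seen the region.

We show that a number of links per page polynomial in $k$ still suffices to estimate the link intensities within each region of constant relative size.

### 1.1. Overview and Discussion

Our first algorithm, *Zoom*, fits no topics and no curves. It repeatedly splits the pages into cells and maintains one estimated intensity for each pair of cells. Theorem 3.1 says that this single estimate is accurate on every large set of hubs and authorities whose links follow a monotone $k$-dimensional model. The algorithm is not told which sets these are.

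The obstacle for any recursive method is sparsity. The final description may need exponentially many cells in $k$, while a page has only polynomially many links. A typical page then has no link at all into a given cell, so the subproblems cannot be solved separately.

Our main structural result (Lemma A.3) lets us solve them together. Each cell has a short list of features, and these same lists expose the estimation error in every pair of cells. All the links of a page can therefore be used to learn the same few features.

Our second algorithm, *Skeptic*, is a search engine built on *Zoom*. Like *SP*, it cancels the authority text of real pages to obtain the text of pure hubs. Its guarantee (Theorem 3.2) requires two conditions that replace the rank conditions of [2]. It also requires a sample of trusted pages, whose size does not depend on $n$.

These results concern how many links an algorithm needs if it is to run in time polynomial in $n$. The dependence of the running time on $k$ and $\varepsilon$ is far from practical. Our errors are additive and averaged, and our search guarantee is for typical topics. So our theorems do not subsume the theorem of [2] on linear webs.

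### 1.2. Additional Related Work

**Nonlinear matrix models.** Davenport et al. [8] treat a known smooth curve. Ganti, Balzano and Willett [13] treat one unknown Lipschitz curve under spectral assumptions. A separate curve for each row was proposed by Koyejo, Acharyya and Ghosh [18], without a recovery guarantee. When all rows are monotone in one hidden order, essentially optimal polynomial-time estimators are known [21]. The bounds of [19, 22] apply in higher dimension, but do not come with an efficient way to find the fit.

By Haussler's packing bound [15], the matrices we study are $\varepsilon$-close to matrices with $(2/\varepsilon)^{O(k)}$ distinct columns. Low-rank methods such as [5] then apply, with degree exponential in $k$. We know of no published efficient algorithm for this class with subexponential degree. For general kernels, see [1] for algorithms at constant degree and [20] for evidence of computational barriers.

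**Adversarial pages.** Trusted seed pages were used in TrustRank [14]. Our setting is closest to that of Charikar, Steinhardt and Valiant [4, 23], who combine a few verified observations with mostly untrusted data. They treat reliable raters who share one underlying order, and planted blocks with degree polynomial in the inverse relative size of a block. Applied block by block, this again needs degree exponential in $k$.

**Techniques.** *Zoom* is an energy increment argument in the style of Frieze and Kannan [12]; see [7, 24] for sparse and abstract versions. Our tests with $r=1$ are essentially the intermediate regularity tests of Dwork, Lee, Lin and Tankala [10]. Rescaling vectors to create a margin goes back to Forster [11], and is used for learning halfspaces in [9]. We use the reweighting lemma of Cohen et al. [6] for this purpose. Kalai [16] boosts weak correlations to learn Lipschitz monotone functions of observed features. Our query step uses the minimum distance method of Yatracos [25].

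### 1.3. Organization of the Paper

Section 2 defines the model. Section 3 gives the algorithms and states the two theorems. Section 4 discusses their scope. The appendices contain the proofs.

## 2. The Model

There are $n$ pages and $\ell\le n$ terms. For a vector or matrix, $\|\cdot\|$ denotes the **average** absolute value of its entries.

A matrix $F$ with entries in $[0,1]$ is **$k$-ordinal** if
$$F_{ij}=\varphi_i(\langle x_i,y_j\rangle)$$
for some $x_i,y_j\in\mathbb R^k$ and some nondecreasing functions $\varphi_i$. The vectors are arbitrary, and the functions may be discontinuous.

Let $F$ have entries in $[0,1]$ and have $\ell$ columns. An **instantiation of $F$ at rate $d$** is a matrix of independent Bernoulli or Poisson variables with means $(d/\ell)F_{ij}$. Rates are positive integers known to the algorithm. A nonnegative integer matrix with $n$ rows is **admissible** if its entries sum to at most $2dn$.

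Theorem 3.1 needs only these definitions. The rest of this section sets up the search problem.

### 2.1. Link Generation

An unknown set $R$ of at least $\alpha n$ pages is honest. Every page $q$ has an authority topic $A_q$, and every honest page $p$ has a hub topic $H_p$. The links leaving honest pages are an instantiation at rate $d$ of the $k$-ordinal matrix
$$W_{pq}=\varphi_p(\langle H_p,A_q\rangle),\qquad p\in R,\ q\in[n].$$

Write $W_p$ for row $p$ and $W^q$ for column $q$. For honest pages put
$$\mathrm{out}(p,p')=\|W_p-W_{p'}\|,\qquad \mathrm{in}(p,p')=\|W^p-W^{p'}\|.$$

### 2.2. Term Content

As in [2], each term $u$ has two vectors $S_H^u,S_A^u\in\mathbb R^k$. The hub text and the authority text of honest pages are given by the $k$-ordinal matrices
$$T_{pu}=\psi_p(\langle H_p,S_H^u\rangle),\qquad U_{pu}=\chi_p(\langle A_p,S_A^u\rangle).$$
We normalize so that $S=T+U$ has entries at most 1. The term counts of honest pages are an instantiation of $S$ at rate $d$. Nothing marks an occurrence as hub text or authority text. With linear curves and no adversary, these are the expectations used in [2], up to scaling.

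### 2.3. The Adversary

After seeing the honest pages, the adversary writes the links and text of all other pages. The resulting link matrix and term matrix must be admissible.

The engine then receives a **trusted sample** of independent uniform elements of $R$. Some such information is necessary. Otherwise the adversary could build a copy of the honest web, with the same text and with links pointing into the copy, and the two would be indistinguishable. When there is no adversary, the engine can draw the sample itself.

### 2.4. Queries and Their Correct Answers

The searcher's topic is the hub topic of a uniformly random honest page $p$, whose identity is hidden. The perfect hub for this search has text $T_p$ and links $W_p$. No real page need have this text.

The query is a fresh instantiation of $T_p$ at rate $d_q$, so it has at most $d_q$ terms in expectation. The correct answer is $W_p$, whose entries are nondecreasing in the authority scores $\langle H_p,A_q\rangle$ of [2].

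An answer within $\varepsilon$ of $W_p$ also gives a ranking guarantee. For every $j$, its top $j$ pages have total $W_p$-value within $\varepsilon n$ of the best $j$ pages.

### 2.5. Two Conditions

The rank conditions of [2] ensure that text and links describe the same topics, and that hub topics can be told apart from authority topics. We use the following counterparts, with $\kappa\ge1$.

The web is **$\kappa$-consistent** if, for all honest $p,p'$,
$$\kappa^{-1}\mathrm{out}(p,p')\le\|T_p-T_{p'}\|\le\kappa\,\mathrm{out}(p,p'),$$
$$\|U_p-U_{p'}\|\le\kappa\,\mathrm{in}(p,p'),\qquad \|T_p\|\le\kappa\|W_p\|.$$

Let $\mathrm{dist}=\min(\mathrm{out},\mathrm{in})$. A **chain** is a sequence of honest pages $p_0,\dots,p_t$, and its cost is
$$\sum_{i=1}^t\mathrm{dist}(p_{i-1},p_i)+\|W_{p_t}\|.$$
A cheap chain nearly preserves either out-links or in-links at each step, and ends at a page that is hardly a hub.

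The web is **$(\kappa,\xi)$-separated** if there is a random chain such that:

- $p_0$ is uniform in $R$;
- the expected cost is at most $\xi$;
- the expected number of visits to each page is at most $\kappa/|R|$.

**Example.** Let all pages use one curve with $\varphi(0)=0$, and let the terms be the names of pages. Put $T_{pu}=W_{pu}/2$. Put $U_{pu}=W_{up}/2$ for honest $u$, and $U_{pu}=0$ otherwise. This web is 2-consistent for every curve and all topics. Suppose also that each honest page can be assigned an honest page with the same authority topic and hub topic zero, with no page assigned more than $\kappa-1$ times. Then the web is $(\kappa,0)$-separated.

## 3. The Algorithms *Zoom* and *Skeptic*

### 3.1. Notation and Two Known Facts

For arrays indexed by pages or terms, $\langle Z,Z'\rangle$ is the average of the entrywise products, and $\|Z\|_2^2=\langle Z,Z\rangle$. On topic vectors we use the usual inner product. The parts of a partition are **cells**. The product of a row cell and a column cell is a **block**.

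**Fact 1** (Alon and Naor [3]). There is a deterministic polynomial-time algorithm that, given a rational matrix $B$, finds sign vectors $f,h$ for which $f^TBh$ is at least $1/40$ of its maximum over sign vectors.

The leverage of row $i$ of a matrix $B$ is the $i$-th diagonal entry of the orthogonal projection onto the column space of $B$.

**Fact 2** (Cohen et al. [6]). Let $B$ be a real matrix with $D$ columns, and let $a>0$. The rows can be multiplied by weights in $[0,1]$, at most $D/a$ of which differ from 1, so that every row of the resulting matrix has leverage at most $a$.

### 3.2. An Easy Special Case and Intuition

Suppose that $F_{ij}$ is 1 when $\langle x_i,y_j\rangle>0$ and 0 otherwise, and that our current estimate is $1/2$. The residual has the sign of the low-rank matrix $\langle x_i,y_j\rangle$. Reweighting the rows and columns prevents a few huge entries from dominating that matrix. The residual then correlates noticeably with some product $f(i)h(j)$. Fact 1 finds such a product, and we split the rows and columns accordingly.

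The same reasoning applies inside each new block, but soon the blocks contain too few links. However, the reweighting of a cell does not depend on the cell it is paired with. A block only needs to select one feature from each of its two cells. We enumerate these selections, whose number does not depend on $n$. For each selection, finding the features is a single bilinear problem over the whole web.

The adversary can cause extra splits, but each split uses up part of a bounded potential. When no split remains, even features supported on the honest pages find no error.

For search, a chain acts as a signed sum of pages. If $p_1$ has the same in-links as $p_0$ and has no out-links, then $S_{p_0}-S_{p_1}=T_{p_0}$. A linear program performs all such cancellations at once.

### 3.3. The Algorithm *Zoom*

The input is an admissible $n\times\ell$ matrix $X$, where $\ell=n$ for links. The parameters are positive integers $r$ and $1/\gamma$, and an initial row partition with at most $K_0$ cells. By default $K_0=1$.

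Put $Y=(\ell/d)X$. The algorithm maintains a row partition, a column partition, and a matrix $G$ that is constant on blocks. Initially there is one column cell and $G=0$. A block is **frozen** if $|G|=1/\gamma$ on it.

A **route** assigns to each unfrozen block a sign and two indices $a,a'\in[r]$. Take a route, row functions $f_1,\dots,f_r$ and column functions $h_1,\dots,h_r$, all with values in $[-1,1]$. They define a **test** $Z$ by
$$Z_{ij}=\pm f_a(i)\,h_{a'}(j),$$
using the sign and indices of the block containing $(i,j)$. On frozen blocks, $Z=0$.

*Zoom* repeats the following steps.

1. For each route, $\langle Y-G,Z\rangle$ is a bilinear form in $(f_a(i))$ and $(h_{a'}(j))$. Apply Fact 1 to this form.
2. If one of the resulting tests has $\langle Y-G,Z\rangle\ge\gamma$, replace $G$ by $G+\gamma Z$. Split each row cell according to $(f_a(i))_{a\le r}$ and each column cell according to $(h_{a'}(j))_{a'\le r}$.
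3. Otherwise stop. Output the partitions and the matrix $G$ clipped to $[0,1]$.

### 3.4. The Algorithm *Skeptic*

The parameters of the two calls to *Zoom* are fixed in Appendix B. The preprocessing is as follows.

1. Run *Zoom* on the links to obtain $\widetilde W$.
2. Run *Zoom* on the text to obtain $\widetilde S$. Start from the common refinement of the two partitions of the pages found in step 1. Let $\mathcal P$ be the final partition of the pages. For $c,c'\in\mathcal P$, the rows $\widetilde W_c,\widetilde S_c$ and the entries $\widetilde W_{cc'}$ are well defined.
3. Let $\hat\pi_c$ be the fraction of the trusted sample that lies in $c$. Put
$$\widetilde{\mathrm{in}}(c,c')=\sum_{c''\in\mathcal P}\hat\pi_{c''}\,|\widetilde W_{c''c}-\widetilde W_{c''c'}|.$$
4. Find $\widetilde T_c\in[0,1]^\ell$ and $s_c\in[0,2]$ minimizing $\sum_c\hat\pi_cs_c$ subject to, for all $c,c'$,
$$
\begin{aligned}
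\|\widetilde T_c-\widetilde T_{c'}\|&\le\kappa\|\widetilde W_c-\widetilde W_{c'}\|+s_c+s_{c'},\\
\|(\widetilde S_c-\widetilde T_c)-(\widetilde S_{c'}-\widetilde T_{c'})\|&\le\kappa\,\widetilde{\mathrm{in}}(c,c')+s_c+s_{c'},\\
\|\widetilde T_c\|&\le\kappa\|\widetilde W_c\|+s_c.
\end{aligned}\tag{1}
$$
5. With $\widetilde T$ fixed, find $t_c\in[0,1]$ minimizing $\sum_c\hat\pi_ct_c$ subject to, for all $c,c'$,
$$\|\widetilde W_c-\widetilde W_{c'}\|\le\kappa\|\widetilde T_c-\widetilde T_{c'}\|+t_c+t_{c'}.\tag{2}$$

Steps 4 and 5 are linear programs.

Given a query, let $\hat q$ be its vector of term counts multiplied by $\ell/d_q$. Compute
$$\Delta(c)=\max_{c_1,c_2\in\mathcal P}\big|\langle\widetilde T_c-\hat q,\ \mathrm{sign}(\widetilde T_{c_1}-\widetilde T_{c_2})\rangle\big|.$$
Return $\widetilde W_{\hat c}$, where $\hat c$ minimizes $\kappa\Delta(c)+t_c$.

### 3.5. The Main Theorems

**Theorem 3.1.** *For every $k\ge1$ and $\varepsilon\in(0,1)$ there are parameters $r,\gamma$ and a number $d_0=O(k^{19}\varepsilon^{-24})$ such that the following holds for $d\ge d_0$ and $n\ge e^{d_0}$.*

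*Let $W\in[0,1]^{n\times n}$ be any matrix, and let $X^\circ$ be an instantiation of it at rate $d$. With probability at least $1-e^{-n}$, for every admissible input $X$, the output $\widetilde W$ of Zoom satisfies*
$$\sum_{p\in R,\ q\in C}|\widetilde W_{pq}-W_{pq}|\le\varepsilon n^2$$
*simultaneously for all sets of pages $R,C$ such that*

- *$X$ agrees with $X^\circ$ on $R\times C$, and*
- *the restriction of $W$ to $R\times C$ is $k$-ordinal.*

*The running time is $\exp(\exp(O(d_0)))$ times a fixed polynomial in the input size.*

The matrix $X$ and the sets $R,C$ may depend on $X^\circ$. The topics and curves may differ from one pair $R,C$ to another. If each set contains at least $\alpha n$ pages, the average error on $R\times C$ is at most $\varepsilon/\alpha^2$.

**Theorem 3.2.** *There is an absolute constant $C_0$ for which the following holds. Given $k,\kappa\ge1$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$, put $P=(2k\kappa/(\alpha\varepsilon))^{C_0}$. In the model of Section 2, suppose that*

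- *the web is $\kappa$-consistent and $(\kappa,1/P)$-separated,*
- *$d\ge P$ and $d_q\ge P$, and*
- *$n$ and the size of the trusted sample are both at least $e^P$.*

*Then for every adversary, with probability at least $1-\varepsilon$ over the web and the trusted sample, the answer of Skeptic satisfies*
$$\mathbb E\,\|\widetilde W_{\hat c}-W_p\|\le\varepsilon.$$
*The expectation is over the random honest page $p$ and its query. Up to a fixed polynomial in the input size, preprocessing takes time $\exp(\exp(P))$ and a query takes time $e^{O(P)}$.*

## 4. Discussion and Extensions

### 4.1. Limitations

1. The running time is doubly exponential in $\mathrm{poly}(k/\varepsilon)$, because all routes are enumerated. Whether Theorem 3.1 can be achieved in time polynomial in all parameters remains open.
2. We have not optimized the exponents in $d_0$.
3. Errors are measured against the maximum intensity and averaged over pages. We give no guarantee for the top ten results, or for topics carried by a vanishing fraction of the web.
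4. The trusted sample has size independent of $n$, but exponential in $P$.

### 4.2. Why Perturbation Bounds Do Not Suffice

The analysis of *SP* controls the noise in the crawl through its spectral norm. For monotone models, that information is too weak by an exponential factor.

Assign each vector in $\{0,1\}^k$ to equally many rows and columns. With $t=\langle x_i,y_j\rangle$, put
$$F_{ij}=\frac{t+\frac12}{k+1},\qquad F'_{ij}=\frac{t+\frac12+\frac12(-1)^t}{k+1}.$$
Both are nondecreasing in the integer $t$, so both matrices are $k$-ordinal. They differ by $1/(2k+2)$ in every entry. Their difference is a scaled Hadamard matrix with repeated rows and columns, and its spectral norm is $n2^{-k/2}/(2k+2)$.

Thus, for $d\le2^k$, knowing a $k$-ordinal matrix to within $n/\sqrt d$ in spectral norm does not determine it to average error $1/(5k+5)$. Theorem 3.1 attains that error with $d$ polynomial in $k$.

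### 4.3. Dependent Links

The second limitation listed in [2] is independence. The proof of Theorem 3.1 uses independence only in inequality (3) below.

Suppose instead that the entries of $X^\circ$ have the stated means and fall into independent groups. Each group contains at most $B$ links and may have arbitrary dependence inside it. Bernstein's inequality, applied to the groups, gives (3) with $4B$ in place of 3. So the theorem also holds for such webs when $d\ge2Bd_0$.

## A. Appendix: Proof of Theorem 3.1

We first show that *Zoom* stops with a matrix that passes every test against its input. We then replace the input by its expectation on any uncorrupted submatrix. Finally, we show that passing these tests forces accuracy on an ordinal submatrix.

### A.1. Termination

**Claim A.1.** *Zoom stops after at most $4/\gamma^3$ updates, with at most $K=K_0\,2^{4r/\gamma^3}$ cells on each side. At that point the frozen blocks contain at most a $4\gamma$ fraction of the entries, and every test $Z$ satisfies $\langle Y-G,Z\rangle\le40\gamma$.*

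*Proof.* Each update changes the unfrozen entries by $\pm\gamma$ and leaves the frozen entries unchanged. So the entries of $G$ are always multiples of $\gamma$ in $[-1/\gamma,1/\gamma]$. The splitting rule keeps $G$ constant on blocks and multiplies the number of cells by at most $2^r$.

Let $\Phi(G)=\|G\|_2^2-2\langle Y,G\rangle$. Initially $\Phi=0$. Admissibility gives $\|Y\|\le2$, so
$$\Phi(G)\ge\|G\|_2^2-4/\gamma.$$
An update changes $\Phi$ by
$$-2\gamma\langle Y-G,Z\rangle+\gamma^2\|Z\|_2^2\le-\gamma^2.$$
This bounds the number of updates.

Since $\Phi\le0$, we also have $\|G\|_2^2\le4/\gamma$. Each frozen entry has square $1/\gamma^2$, so the fraction of frozen entries is at most $4\gamma$.

A bilinear form attains its maximum over $[-1,1]$-valued vectors at sign vectors. The last assertion therefore follows from Fact 1 and the stopping rule. □

### A.2. Removing the Noise

Let $X^\circ$ be an instantiation of $F\in[0,1]^{n\times\ell}$ at rate $d$, and put $Y^\circ=(\ell/d)X^\circ$.

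A Bernoulli or Poisson variable $V$ of mean $\mu$ satisfies $\ln\mathbb E e^{t(V-\mu)}\le\mu(e^{|t|}-1-|t|)$. The means of the entries of $X^\circ$ sum to at most $nd$. Hence, for any fixed $Z$ with entries in $[-1,1]$ and any $0<\gamma\le1$, Bernstein's bound gives
$$\Pr\big[\,|\langle Y^\circ-F,Z\rangle|>\gamma\,\big]\le2\exp(-\gamma^2nd/3).\tag{3}$$

Given sets $R,C$ and a block $(c,b)$, put
$$\mu_{cb}=\frac{|c\cap R|\,|b\cap C|}{n\ell}.$$
Let $\mathbb E_{cb}$ denote the average over $(c\cap R)\times(b\cap C)$. Blocks with $\mu_{cb}=0$ are omitted from all sums.

**Lemma A.2.** *Let $K'=3^rK$. Suppose that $\ell\le n$, $n\ge K'^2$ and $d\ge6\gamma^{-2}(\ln K'+2)$. With probability at least $1-e^{-n}$, the following holds for every admissible $X$ and every initial partition with at most $K_0$ cells.*

*If $X=X^\circ$ on $R\times C$, then for all $f_1,\dots,f_r:R\to[-1,1]$ and $h_1,\dots,h_r:C\to[-1,1]$, the final state of Zoom satisfies*
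$$\sum_{(c,b)\text{ unfrozen}}\mu_{cb}\,\max_{a,a'}\big|\mathbb E_{cb}[(F-G)f_ah_{a'}]\big|\le41\gamma.\tag{4}$$

*Proof.* Consider all matrices with entries in $\{0,\pm1\}$ that are constant on the blocks of some pair of partitions with at most $K'$ cells each. Their number is at most
$$K'^{\,2n}\,3^{K'^2}\le\exp\big(n(2\ln K'+2)\big).$$
By (3) and a union bound, all of them satisfy $|\langle Y^\circ-F,Z\rangle|\le\gamma$, except with probability $2e^{-2n}\le e^{-n}$. Assume this event, which depends only on $X^\circ$.

Extend the $f_a$ and $h_{a'}$ by zero. Choose the route that selects, in each block, the maximizing indices and the sign of the corresponding average. The left side of (4) is then $\langle F-G,Z\rangle$ for the resulting test $Z$.

Keep this route fixed. By bilinearity, we can change the values of the functions on $R$ and $C$ to $\pm1$ without decreasing $\langle F-G,Z\rangle$. Each cell now splits into at most $2^r+1\le3^r$ parts on which all the functions are constant. So $Z$ is one of the matrices counted above. It vanishes outside $R\times C$, and $Y=Y^\circ$ on $R\times C$. Therefore
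$$\langle F-G,Z\rangle=\langle Y-G,Z\rangle-\langle Y^\circ-F,Z\rangle\le40\gamma+\gamma.\qquad\square$$

### A.3. Features That Expose the Error

For $\eta\in(0,1)$, put
$$\rho=\frac{k+1}{\eta},\qquad\Lambda=5\rho^3.$$

**Lemma A.3.** *Let $F$ be a $k$-ordinal matrix on $R\times C$. One can attach*

- *to each nonempty $J\subseteq C$, at most $k+2$ functions $h:J\to[-1,1]$, including the constant 1, and*
- *to each nonempty $I\subseteq R$ and each $m\in[0,1]$, at most $k+2$ functions $f:I\to[-1,1]$,*

*so that for all $I,J,m$,*
$$\mathbb E_{I\times J}|F-m|\le6\eta+\Lambda\max_{f,h}\big|\mathbb E_{I\times J}[(F-m)fh]\big|.$$

The essential point is that the row functions do not depend on $J$, and the column functions depend on neither $I$ nor $m$.

*Proof.* Fix $m$ and put $g=F-m$, so that $|g|\le1$.

*Step 1: normalize each row.* Let $\bar y_j=(y_j,1)$. For each $i\in R$ we construct a vector $\bar x_i\in\mathbb R^{k+1}$ and a sign $\sigma_i$. They will be such that $\tau_{ij}=\langle\bar x_i,\bar y_j\rangle$ satisfies, for all $j\in C$:

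- (a) $g_{ij}\tau_{ij}\ge0$;
- (b) if $|\tau_{ij}|\ge1$, then $|g_{ij}|>\eta$;
- (c) if $\sigma_ig_{ij}<-\eta$, then $|\tau_{ij}|\ge1$.

If row $i$ of $g$ has no entry below $-\eta$, take $\bar x_i=0$ and $\sigma_i=1$. Otherwise, if it has no entry above $\eta$, take $\bar x_i=0$ and $\sigma_i=-1$. In both cases (a)–(c) are immediate.

In the remaining case, $g_{ij}$ is a nondecreasing function of $t_j=\langle x_i,y_j\rangle$. Choose $\theta$, different from every $t_j$, with $g_{ij}(t_j-\theta)\ge0$ for all $j$. Define the positive numbers
$$a^+=\min\{t_j-\theta:\ g_{ij}>\eta\},\qquad a^-=\min\{\theta-t_j:\ g_{ij}<-\eta\}.$$
Take $\bar x_i=(x_i,-\theta)/\max(a^+,a^-)$. Take $\sigma_i=1$ if $a^-\ge a^+$, and $\sigma_i=-1$ otherwise.

Property (a) follows from the choice of $\theta$, and (b) follows from monotonicity. For (c), note that the condition $\sigma_ig_{ij}<-\eta$ selects the side on which $\max(a^+,a^-)$ is attained.

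*Step 2: define the functions.* Apply Fact 2 to the vectors $(\bar x_i)_{i\in I}$ with $a=\rho/|I|$. This gives weights $\omega_i\in[0,1]$, of which at most an $\eta$ fraction differ from 1.

Let $(e_a)$ be a basis of the space of functions $i\mapsto\omega_i\langle\bar x_i,v\rangle$, $v\in\mathbb R^{k+1}$, that is orthonormal for the uniform measure on $I$. It has at most $k+1$ elements. The leverage of row $i$ is $|I|^{-1}\sum_ae_a(i)^2$, so
$$\sum_ae_a(i)^2\le\rho\qquad\text{for all }i\in I.$$
In the same way, the vectors $(\bar y_j)_{j\in J}$ give weights $\omega'_j$ and an orthonormal basis $(e'_{a'})$.

Attach to $(I,m)$ the functions $e_a/\sqrt\rho$ and the function $i\mapsto\sigma_i$. Attach to $J$ the functions $e'_{a'}/\sqrt\rho$ and the constant 1. Let $M$ be the maximum in the statement of the lemma. All averages and probabilities below are over $I\times J$.

*Step 3: bound the frequency of large entries.* Put
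$$z_{ij}=\omega_i\omega'_j\tau_{ij},\qquad s=(\mathbb E z^2)^{1/2},\qquad\beta=\Pr[|z|\ge1].$$
We claim that $\beta\le2\rho^3M$. This is clear if $s=0$, so assume $s>0$.

We can write $z=\sum c_{aa'}\,e_ae'_{a'}$ with $\sum c_{aa'}^2=s^2$. Cauchy–Schwarz gives
$$|z_{ij}|\le\rho s\quad\text{for all }i,j,\qquad\mathbb E[gz]\le s\,(k+1)\rho M.\tag{5}$$

Let $L=\mathbb E\big[|z|\,\mathbf 1_{|z|\ge1}\big]$. By (a), $gz\ge0$ everywhere. Where $|z|\ge1$ we have $|\tau|\ge1$, and hence $|g|>\eta$ by (b). Thus
$$\mathbb E[gz]\ge\eta L.$$

If $s\ge2$, the first bound in (5) gives
$$L\ge\frac{\mathbb E[z^2\,\mathbf 1_{|z|\ge1}]}{\rho s}\ge\frac{s^2-1}{\rho s}\ge\frac{3s}{4\rho}.$$
If $s<2$, then $L\ge\beta\ge\beta s/2$. In both cases $L\ge\beta s/(2\rho)$.

Comparing with the second bound in (5),
$$\beta\le\frac{2(k+1)\rho^2M}{\eta}=2\rho^3M.$$

*Step 4: conclude.* By (c), an entry with $\sigma_ig_{ij}<-\eta$ has $|z_{ij}|\ge1$, or $\omega_i\ne1$, or $\omega'_j\ne1$. Such entries have frequency at most $\beta+2\eta$. So the negative part of $\sigma g$ has average at most $\beta+3\eta$, and
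$$\mathbb E|g|=\mathbb E[\sigma g]+2\,\mathbb E[(\sigma g)_-]\le M+4\rho^3M+6\eta\le6\eta+\Lambda M.\qquad\square$$

### A.4. Completing the Proof

Set
$$\eta=\varepsilon/12,\qquad1/\gamma=\lceil90\Lambda/\varepsilon\rceil,\qquad r=3(k+2)/\gamma,\qquad d_0=6\gamma^{-2}(\ln K'+2).$$
Then $1/\gamma=O(k^3\varepsilon^{-4})$ and $\ln K'=O(k\gamma^{-4})$. Hence $d_0=O(k\gamma^{-6})=O(k^{19}\varepsilon^{-24})$. Since $e^{d_0}\ge K'^2$, Lemma A.2 applies with $F=W$. Assume its conclusion, and let $X,R,C$ be as in the theorem.

For each final row cell $c$ that meets $R$, list the constant 1 and all functions that Lemma A.3 attaches to $(c\cap R,m)$, for every multiple $m$ of $\gamma$ in $[0,1]$. The list has at most $(k+2)(1/\gamma+1)+1\le r$ members. Pad it with zero functions. Let $f_a$ agree on each $c\cap R$ with the $a$-th member of that cell's list. Define $h_1,\dots,h_r$ in the same way, from the functions attached to the sets $b\cap C$.

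Consider an unfrozen block $(c,b)$ on which $G=m$. We claim that
$$\mathbb E_{cb}|W-G|\le6\eta+\Lambda\max_{a,a'}\big|\mathbb E_{cb}[(W-G)f_ah_{a'}]\big|.$$
If $m\in[0,1]$, this is Lemma A.3. Otherwise $W-m$ has constant sign, and the two constant functions already give the bound.

Clipping does not increase the error. After clipping, the frozen blocks contribute at most $4\gamma$. Summing over blocks and using (4),
$$\frac1{n^2}\sum_{R\times C}|\widetilde W-W|\le6\eta+41\Lambda\gamma+4\gamma\le\varepsilon.$$

There are at most $4/\gamma^3+1$ rounds. Each makes at most $(2r^2)^{K^2}$ calls to Fact 1, on matrices of size $nr\times nr$. This gives the stated running time. □

## B. Appendix: Proof of Theorem 3.2

In this appendix $\mathbb E_p$ is the average over $p\in R$, and $c(p)$ is the cell of $\mathcal P$ containing $p$. All constants in $O(\cdot)$ are absolute.

Let $\delta=\varepsilon/(C_1\kappa^3)$ for a large absolute constant $C_1$. Take $\Lambda$ from Section A.3 with $\eta=\delta$, and put
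$$\zeta=\frac{\delta}{\Lambda\kappa^2}.$$
The first call to *Zoom* uses the parameters of Theorem 3.1 for accuracy $\alpha^2\zeta$. The second uses $r=2k+4$ and $1/\gamma=\lceil1/(\alpha\zeta)\rceil$, with $K_0$ equal to the square of the cell bound for the first call. Let $K$ be the cell bound for the second call.

Both $1/\zeta$ and $\ln K$ are polynomial in $k\kappa/(\alpha\varepsilon)$. So for large $C_0$ the following hold:

- Theorem 3.1 applies to the first call, and Lemma A.2 applies to the second. For this purpose, extend $W$ and $S$ by zero rows outside $R$.
- The web is $(\kappa,\zeta)$-separated.
- $d_q\ge3\delta^{-2}\ln(2K^2/\delta)$.
- The trusted sample has size $N\ge K/\delta^4$.

Let $\pi_c=|c\cap R|/|R|$. The trusted sample is independent of $\mathcal P$, so the expectation of $\sum_c|\hat\pi_c-\pi_c|$ is at most $\sqrt{K/N}\le\delta^2$. With probability at least $1-\delta$, therefore,
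$$\sum_c|\hat\pi_c-\pi_c|\le\delta.\tag{6}$$
Assume (6) and the conclusions of Theorem 3.1 and Lemma A.2. Together they fail with probability at most $\delta+2e^{-n}\le\varepsilon$.

For an honest page $p$, let
$$e_p=\|\widetilde W_p-W_p\|+\frac1{|R|}\sum_{p'\in R}|\widetilde W_{p'p}-W_{p'p}|.$$
Theorem 3.1, applied with $C=[n]$, gives $\mathbb E_pe_p\le2\zeta$.

### B.1. Using the Chains

**Claim B.1.** *Suppose that nonnegative numbers $D_p,\lambda_p$ satisfy, for all honest $p,p'$,*
$$D_p\le D_{p'}+2\kappa\,\mathrm{dist}(p,p')+\lambda_p+\lambda_{p'},\qquad D_p\le2\kappa\|W_p\|+\lambda_p.$$
*Then $\mathbb E_pD_p\le2\kappa\zeta+2\kappa\,\mathbb E_p\lambda_p$.*

*Proof.* Adding the inequalities along a chain bounds $D_{p_0}$ by $2\kappa$ times the cost of the chain, plus $2\sum_i\lambda_{p_i}$. Now take expectations over the random chain in the separation condition. □

### B.2. Estimating the Text

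The matrix $S=T+U$ need not be ordinal of small dimension, so Theorem 3.1 does not apply to it. Separation lets us apply Lemma A.3 to each summand instead.

**Claim B.2.** $\mathbb E_p\|\widetilde S_p-S_p\|=O(\delta)$.

*Proof.* Let $S_c$ be the average of $S_p$ over $c\cap R$. Honest pages $p,p'$ in the same cell have equal rows and equal columns in $\widetilde W$. By consistency, $\|S_p-S_{p'}\|\le\kappa(e_p+e_{p'})$. Thus
$$\mathbb E_p\|S_p-S_{c(p)}\|\le4\kappa\zeta.\tag{7}$$

For each final term cell $b$, collect the functions that Lemma A.3 attaches to $b$ for $T$ and for $U$. There are at most $r$ of them, and they include the constant 1. Maxima over $h$ below range over this collection.

For $v\in\mathbb R^\ell$, let $\bar v$ be obtained by averaging $v$ within each term cell. Define the seminorm
$$\mathcal N(v)=\sum_b\frac{|b|}{\ell}\max_h\big|\mathbb E_{u\in b}[(v-\bar v)h]\big|.$$
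It satisfies $\mathcal N(v)\le2\|v\|$.

Let $G$ be the unclipped matrix of the second call, and put
$$M_{cb}=\max_h\big|\mathbb E_{u\in b}[(S_c-G_{cb})h]\big|.$$
Give block $(c,b)$ the weight $\pi_c|b|/\ell$. Apply Lemma A.2 with constant row functions on $R$. It shows that the weighted sum of $M_{cb}$ over unfrozen blocks is at most $41\gamma/\alpha\le41\zeta$. By Claim A.1, the frozen blocks have total weight at most $4\gamma/\alpha\le4\zeta$.

Taking $h=1$ shows that the mean of $S_c$ on $b$ is within $M_{cb}$ of $G_{cb}$. So the maximum for $b$ in $\mathcal N(S_c)$ is at most $2M_{cb}$. It is also at most 1. Consequently
$$\mathbb E_p\|\bar S_{c(p)}-\widetilde S_p\|\le45\zeta,\qquad\mathbb E_p\,\mathcal N(S_{c(p)})\le86\zeta.\tag{8}$$
Together with (7), this gives $\mathbb E_p\,\mathcal N(S_p)=O(\kappa\zeta)$.

We now apply Claim B.1 with $D_p=\mathcal N(T_p)$ and $\lambda_p=\mathcal N(S_p)$. Consistency gives $D_p\le D_{p'}+2\kappa\,\mathrm{out}(p,p')$ and $D_p\le2\kappa\|W_p\|$. The identity
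$$T_p=T_{p'}+S_p-S_{p'}-(U_p-U_{p'})$$
gives $D_p\le D_{p'}+\lambda_p+\lambda_{p'}+2\kappa\,\mathrm{in}(p,p')$. Hence $\mathbb E_p\,\mathcal N(T_p)=O(\kappa^2\zeta)$. The same bound follows for $U_p=S_p-T_p$.

Apply Lemma A.3 to $T$ with $I=\{p\}$, $J=b$, and $m$ equal to the mean of $T_p$ on $b$. Averaging over $b$ gives
$$\|T_p-\bar T_p\|\le6\delta+\Lambda\,\mathcal N(T_p).$$
The same holds for $U_p$. Therefore
$$\mathbb E_p\|S_p-\bar S_p\|\le12\delta+O(\Lambda\kappa^2\zeta)=O(\delta).$$

Averaging within term cells does not increase $\|\cdot\|$, so
$$\|S_p-\widetilde S_p\|\le\|S_p-\bar S_p\|+\|S_p-S_{c(p)}\|+\|\bar S_{c(p)}-\widetilde S_p\|.$$
The claim now follows from (7) and (8). □

### B.3. Synthesizing the Hubs

From now on, let $D_p=\|\widetilde T_{c(p)}-T_p\|$.

**Claim B.3.** $\mathbb E_pD_p=O(\kappa^2\delta)$.

*Proof.* For honest $p\in c$ and $p'\in c'$, the triangle inequality and (6) give
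$$
\begin{aligned}
\big|\,\|\widetilde W_c-\widetilde W_{c'}\|-\mathrm{out}(p,p')\,\big|&\le e_p+e_{p'},\\
\big|\,\widetilde{\mathrm{in}}(c,c')-\mathrm{in}(p,p')\,\big|&\le e_p+e_{p'}+\delta.
\end{aligned}\tag{9}
$$
Put $\nu_p=\kappa(e_p+\delta)+\|\widetilde S_p-S_p\|$. By Claim B.2, $\mathbb E_p\nu_p=O(\kappa\delta)$.

We first exhibit a cheap feasible solution to step 4. By consistency and (9), the inequalities (1) hold with $T_p,T_{p'},\nu_p,\nu_{p'}$ in place of $\widetilde T_c,\widetilde T_{c'},s_c,s_{c'}$. By convexity, they still hold after averaging these quantities over the honest pages of each cell.

No left side in (1) exceeds 2. So we may cap the slacks at 2, and give each cell without honest pages the zero vector and slack 2. This solution is feasible.

Using (6) once for this solution and once for the optimum, we find that the optimum satisfies
$$\mathbb E_ps_{c(p)}\le\mathbb E_p\nu_p+4\delta=O(\kappa\delta).$$

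Now put $\lambda_p=\nu_p+s_{c(p)}$. The first constraint in (1), consistency and (9) give
$$D_p\le D_{p'}+2\kappa\,\mathrm{out}(p,p')+\lambda_p+\lambda_{p'}.$$
For $p\in c$ we have
$$\widetilde T_c-T_p=-(\widetilde S_c-\widetilde T_c)+(\widetilde S_p-S_p)+U_p.$$
So the second constraint gives the same inequality with $\mathrm{in}$ in place of $\mathrm{out}$. The third constraint and consistency give $D_p\le2\kappa\|W_p\|+\lambda_p$. Claim B.1 completes the proof. □

### B.4. Answering the Query

For honest $p\in c$ and $p'\in c'$, consistency gives
$$\|\widetilde W_c-\widetilde W_{c'}\|\le\kappa\|\widetilde T_c-\widetilde T_{c'}\|+(e_p+\kappa D_p)+(e_{p'}+\kappa D_{p'}).$$
Average $e_p+\kappa D_p$ over the honest pages of each cell and cap the result at 1. Use the value 1 for cells without honest pages. This is a feasible solution to (2). By (6) and Claim B.3, the optimum therefore satisfies
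$$\mathbb E_p\,t_{c(p)}=O(\kappa^3\delta).$$

Fix the page $p$ that defines the query, and let $c=c(p)$. Apply (3), with a single row and rate $d_q$, to each of the at most $K^2$ sign vectors in the definition of $\Delta$. With probability at least $1-\delta$ over the query,
$$\Delta(c)\le D_p+\delta.$$

Testing against $\mathrm{sign}(\widetilde T_{\hat c}-\widetilde T_c)$ shows that $\|\widetilde T_{\hat c}-\widetilde T_c\|\le\Delta(\hat c)+\Delta(c)$. By (2) and the choice of $\hat c$,
$$\|\widetilde W_{\hat c}-\widetilde W_c\|\le\big(\kappa\Delta(\hat c)+t_{\hat c}\big)+\big(\kappa\Delta(c)+t_c\big)\le2\big(\kappa\Delta(c)+t_c\big).$$
This holds even if $\hat c$ contains no honest page.

The error of an answer never exceeds 1, so
$$\mathbb E\,\|\widetilde W_{\hat c}-W_p\|\le\delta+\mathbb E_p\big[e_p+2\kappa(D_p+\delta)+2t_{c(p)}\big]=O(\kappa^3\delta).$$
For large $C_1$ this is at most $\varepsilon$.

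The two linear programs and the query step take time polynomial in $K$ and the input size. The two calls to *Zoom* are bounded as in Section A.4. This completes the proof of Theorem 3.2. □
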